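\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\IT}{\operatorname{IT}}
\newcommand{\osc}[1]{\|#1\|_{o}}
\newcommand{\one}{\mathbf 1}

\title{Comparison theorems for damped alternating iterations with irreducible singular $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a monotone matrix, alternating between regular splittings is asymptotically at least as fast as using any one of them. For singular $M$-matrices, the matrices of Markov chains, this is false. In this article, we determine what replaces it when the matrix is irreducible and each of the $k$ steps is damped by a fixed factor $\omega\in(0,1)$. For arbitrary regular splittings, the number of alternating iterations needed to halve the error (in a weighted maximum norm, modulo the null space) is at most a constant times the square of the number needed by the best single splitting. Averaging the iterates removes the square. The constants depend only on $k$ and $\omega$, and not on the matrix or its order. We also compare group inverses and convergence factors, and obtain a theorem of Stein--Rosenberg type for damped Gauss--Seidel iterations. Examples show that the exponent two is optimal, that the constants must grow exponentially with $k$ for fixed $\omega$, and that damping cannot be omitted.
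\end{abstract}

\section{Introduction}

A matrix $A=sI-B$ with $B\geq0$ and $s\geq\rho(B)$ is called an {\it $M$-matrix}. Here inequalities are entrywise and $\rho$ is the spectral radius. Such a matrix is singular exactly when $s=\rho(B)$. We study consistent systems
\begin{equation}\label{sys}
Ax=b
\end{equation}
in which $A\in\R^{n\times n}$ is an irreducible singular $M$-matrix. The stationary equation and the Poisson equation of an irreducible Markov chain are of this form, as are standard discretizations of the Neumann problem.

A splitting $A=M-N$ is {\it regular} \cite{var} if $M^{-1}\geq0$ and $N\geq0$. It is an {\it $M$-splitting} \cite{sch} if, in addition, $M$ is an $M$-matrix. The point and block Jacobi and Gauss--Seidel splittings, in any ordering, are $M$-splittings. Given regular splittings $A=M_j-N_j$, $1\leq j\leq k$, one iteration of the {\it $k$-step alternating scheme} consists of the updates
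\begin{equation}\label{scheme}
x\leftarrow x+\omega M_j^{-1}(b-Ax),\qquad j=1,\dots,k.
\end{equation}
Its iteration matrix is
\begin{equation}\label{H}
H=S_k\cdots S_1,\qquad S_j=(1-\omega)I+\omega T_j,\qquad T_j=M_j^{-1}N_j.
\end{equation}
The scheme is {\it damped} if $0<\omega<1$.

The attraction of alternating is that one need not know which splitting is best. Benzi and Szyld \cite{benz} proved that
\begin{equation}\label{classical}
\rho(H)\leq\min_j\rho(T_j)
\end{equation}
when $A^{-1}\geq0$, $k=2$ and $\omega=1$. Nandi, Sahoo and Mishra \cite{nandi} introduced the three-step scheme and obtained a version of (\ref{classical}) for proper splittings of matrices whose group inverse $A^{\#}$ is non-negative. They named Markov chains as an intended application. However, an irreducible singular $M$-matrix of order $n\geq2$ has a positive null vector, which $A^{\#}\neq0$ annihilates. So $A^{\#}$ is never non-negative, and multiplying $A$ by a commuting nonsingular preconditioner does not change this. Shekhar and Sharma \cite{shek} gave sufficient conditions for semiconvergence of the three-step scheme, and demonstrated its greater speed on a Markov chain example.

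Comparison is delicate in the singular case even for two single splittings. The Stein--Rosenberg theorem does not carry over unchanged \cite{bnv}, and an example of Kaufman \cite{kauf} shows that $N_1\leq N_2$ does not order the convergence factors. The positive results known to us use other hypotheses: orderings induced by special cones (Marek and Szyld \cite{ms1,ms2}), quasi-nonnegative splittings (Song \cite{song}), or Hessenberg structure and splittings built from a nonsingular submatrix (Gemignani and Poloni \cite{gp}). We know of no earlier bound, independent of $A$, which compares an alternating scheme with its constituents under regularity alone.

We prove such a bound for the damped scheme. Scale $A$ so that its null vector is constant, and let $\|\cdot\|$ be the maximum norm. The central result is the inequality
\begin{equation}\label{main}
\max_j\|(I-T_j)x\|\leq C(k,\omega)\,\|(I-H)x\|\qquad(x\in\R^n).
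\end{equation}
It says that the corrections made by different regular splittings cannot nearly cancel. Let $\IT$ denote the number of iterations which halves every error, and $\gamma$ the convergence factor (both are defined in Section 2). We deduce that
\begin{gather*}
\|(I-H)^{\#}\|\leq C'\min_j\|(I-T_j)^{\#}\|,\qquad
\IT(H)\leq C'\min_j\IT(T_j)^2,\\
1-\gamma(H)\geq\frac{1}{C'n^2}\max_j\bigl(1-\gamma(T_j)\bigr),
\end{gather*}
where $C'$ depends only on $k$ and $\omega$. With averaged iterates, the bound on the number of iterations is linear. Our comparison theorem also allows $T_j$ to be replaced by a shorter or reordered alternating scheme, or by a regular splitting with larger $N$. In that theorem, neither the square nor the factor $n^2$ can be improved.

Section 2 contains notation and preliminary results. In Section 3, we represent a regular splitting by a stopping time of a Markov chain, with a tail bound that does not depend on the splitting. Section 4 proves (\ref{main}) and the comparison theorems. Section 5 contains the examples, and Section 6 concludes.

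\section{Preliminaries}

Throughout, $A$ is an irreducible singular $M$-matrix of order $n\geq2$. Its null space is spanned by a positive vector \cite{bp}. A positive diagonal similarity preserves regular splittings and $M$-splittings, so we assume that $Ae=0$, where $e$ is the vector of ones. For a regular splitting $A=M-N$, put
$$T=M^{-1}N=I-M^{-1}A,\qquad w=Ne=Me.$$
Then $T$ is stochastic (non-negative, with $Te=e$) and $M^{-1}w=e$.

Multiplying $A$ and its splittings by a positive number does not change the iteration matrices. So we also assume that $P=I-A$ is stochastic and that, for each of the finitely many splittings in use, $w\leq e$ and the diagonal entries of $M$ are at most $1$.

We write $e_i$ for the unit vectors and $\one_B$ for the indicator vector of a set $B$. The vector $\varphi\one_B$ agrees with $\varphi$ on $B$ and vanishes elsewhere. Row vectors carry the norm $\|\cdot\|_1$, and $|v|$, $v_+$, $v_-$ are taken entrywise.

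\subsection{Measures of convergence}

Solutions of (\ref{sys}) differ by multiples of $e$. So we measure errors by
$$\osc{x}=\min_c\|x-ce\|=\tfrac12(\max x-\min x).$$
For a matrix $G$ with equal row sums, the induced seminorm is the ergodicity coefficient $\osc{G}=\frac12\max_{i,l}\|(e_i-e_l)^{\top}G\|_1$. For stochastic $G$, define
\begin{align*}
\IT(G)&=\inf\{m\geq1:\osc{G^m}\leq\tfrac12\},\\
\kappa(G)&=\inf\{\kappa:\osc{x}\leq\kappa\|(I-G)x\|\text{ for all }x\},
\end{align*}
with $\inf\emptyset=\infty$. The number $\kappa(G)$ is finite exactly when $1$ is a simple eigenvalue. The {\it convergence factor} $\gamma(G)$ is the largest modulus of an eigenvalue after one copy of $1$ is removed. The {\it group inverse} $B^{\#}$ is the solution $Y$ of $BYB=B$, $YBY=Y$, $BY=YB$. It exists for $B=I-G$.

Thus $r\IT(H)$ iterations of (\ref{scheme}) reduce every error by a factor of at least $2^r$. The same number governs the computation of a stationary row vector. Indeed, the updates $y\leftarrow y-\omega yAM_j^{-1}$, $j=k,\dots,1$, multiply the residual $\zeta=yA$ by $H$, and $\|\zeta H^m\|_1\leq\osc{H^m}\|\zeta\|_1$ because $\zeta e=0$.

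The next two lemmas collect standard facts.

\begin{lemma}\label{smooth}
Let $G$ be stochastic, $0<q<1$ and $S=(1-q)I+qG$. Then
$$\|S^m(I-G)\|\leq\bigl((m+1)q(1-q)\bigr)^{-1/2}.$$
\end{lemma}
\begin{proof}
The coefficient of $G^r$ in $S^m(I-G)$ is
$$\binom{m+1}{r}q^r(1-q)^{m+1-r}\,\frac{(m+1)q-r}{(m+1)q(1-q)}.$$
Sum the absolute values, using the Cauchy--Schwarz inequality and the variance of the binomial distribution.
\end{proof}

\begin{lemma}\label{measures}
Let $G\in\R^{n\times n}$ be stochastic and $\kappa=\kappa(G)$. Then\\
$(a)$ $\kappa\leq2\IT(G)$ and $\kappa\leq n/(1-\gamma(G))$.\\
If $\kappa$ is finite, then also:\\
$(b)$ $\kappa\leq\|(I-G)^{\#}\|\leq4\kappa$.\\
$(c)$ $\osc{\frac1r(I+G+\dots+G^{r-1})}\leq2\kappa/r$.\\
$(d)$ If $G\geq\delta I$ with $0<\delta<1$, then $\IT(G)\leq4\kappa^2/\delta$ and $1-\gamma(G)\geq\delta/(n\kappa)$.
\end{lemma}
\begin{proof}
Let $\mu$ be a stationary distribution of $G$ and $Y=(I-G)^{\#}$. If $1$ is a simple eigenvalue, then $Y(I-G)=I-e\mu$ and $\mu Y=0$.

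$(a)$ For $m=\IT(G)<\infty$, we have
$$\osc x\leq\|x-G^mx\|+\osc{G^mx}\leq m\|(I-G)x\|+\tfrac12\osc x.$$
For the second bound, Seneta \cite{sen} proved that $\osc Y\leq\sum_{z\neq1}(1-z)^{-1}$ for irreducible $G$, where the sum is over the eigenvalues. By continuity, this holds whenever $1$ is simple. Now use $\osc x=\osc{Y(I-G)x}$.

$(b)$ The last identity gives the lower bound. Since $\mu Yf=0$, we have $\|Yf\|\leq2\osc{Yf}\leq2\kappa\|f-e\mu f\|\leq4\kappa\|f\|$.

$(c)$ Multiplying the average by $I-G$ gives $(I-G^r)/r$, and $\|(I-G^r)x\|\leq2\osc x$.

$(d)$ Lemma \ref{smooth} with $q=1-\delta$ gives $\|(I-G)G^m\|\leq((m+1)\delta)^{-1/2}$. Hence $\osc{G^m}\leq\frac12$ for $m=\lfloor4\kappa^2/\delta\rfloor$.

Next, let $Gx=zx$ with $z\neq1$ and $x\neq0$, and put $d=\max_{i,l}|x(i)-x(l)|$. Since $\mu x=0$, we have $\|x\|\leq d$. Multiply $x$ by a unimodular number so that $\osc{\operatorname{Re}x}=d/2$. Then $d/2\leq\kappa|1-z|d$. The theorem of Dmitriev and Dynkin \cite{dd} states that every eigenvalue of a stochastic matrix of order $n$ satisfies $\operatorname{Re}(1-z)\geq|1-z|\sin(\pi/n)$. Finally, $|z-\delta|\leq1-\delta$ gives $1-|z|^2\geq2\delta\operatorname{Re}(1-z)$. Therefore $1-|z|\geq\delta\sin(\pi/n)/(2\kappa)\geq\delta/(n\kappa)$.
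\end{proof}

\subsection{Stopping times}

Let $(X_t)_{t\geq0}$ be a Markov chain with transition matrix $P$ with respect to a filtration $(\F_t)$. The filtration may contain extra randomness, and we enlarge it by independent coin tosses when needed. All stopping times have finite mean. The {\it occupation vector} of a stopping time $\tau$ is the row vector $v$ with $v_l=\E\,\#\{t<\tau:X_t=l\}$. The following lemma is known; see Pitman \cite{pit} and the local rule of Lov\'asz and Winkler \cite{lw}.

\begin{lemma}\label{local}
Let $X_0$ have distribution $\mu$. If $\tau$ has occupation vector $v$, then $X_\tau$ has distribution $\mu-vA$. Conversely, let $v\geq0$ and $\nu=\mu-vA\geq0$. Stop at each visit to $l$ with probability $\nu_l/(\nu_l+v_l)$, and surely if the denominator vanishes. This stopping time has occupation vector $v$.
\end{lemma}
\begin{proof}
If $X_\tau$ has distribution $\nu$, counting the visits up to and including time $\tau$ gives $v+\nu=\mu+vP$. For the converse, let $Q$ be the diagonal matrix of the probabilities of continuing. Since $P$ is irreducible and $\nu\neq0$, we have $\rho(QP)<1$. Both $v+\nu$ and the vector of expected visits up to time $\tau$ solve $g=\mu+gQP$. So they are equal, and the occupation vector is $(v+\nu)Q=v$.
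\end{proof}

By normalization, the lemma also applies to nonzero $\mu\geq0$ of any total mass.

\section{Regular Splittings of Singular $M$-matrices}

We begin with the comparison of two single splittings, which is elementary.

\begin{definition}
A regular splitting $A=M-N$ is {\it dominated} by a regular splitting $A=M'-N'$ if $M^{-1}N'e\leq e$.
\end{definition}

Every regular splitting is dominated by itself. Each of the classical conditions $N'\leq N$ (Varga \cite{var}) and $M^{-1}\leq(M')^{-1}$ (Wo\'znicki \cite{woz}) implies domination.

\begin{lemma}\label{dom}
If $A=M-N$ is dominated by $A=M'-N'$, then their iteration matrices satisfy $\|(I-T)x\|\leq3\|(I-T')x\|$ for all $x$.
\end{lemma}
\begin{proof}
We have $I-T=M^{-1}M'(I-T')$, and $M^{-1}M'=I-T+M^{-1}N'$ has norm at most $3$.
\end{proof}

For the rest of the section, fix a regular splitting $A=M-N$. Although $M$ may have positive off-diagonal entries, $M^{-1}$ inherits a maximum principle from $A$.

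\begin{lemma}\label{max}
Let $\varphi\geq0$, $c\geq0$ and $E=\{l:(M^{-1}\varphi)(l)\leq c\}$. Then $M^{-1}(\varphi\one_E)\leq ce$.
\end{lemma}
\begin{proof}
We may assume that $E\neq\emptyset$. The vector $y=M^{-1}(\varphi\one_E)$ is non-negative, and is at most $c$ on $E$. Outside $E$, we have $Ay=-Ny\leq0$, that is, $y\leq Py$. By irreducibility, $y$ attains its maximum on $E$.
\end{proof}

Define the {\it weight} of a time interval by
$$Z(\sigma,\sigma')=\sum_{\sigma\leq t<\sigma'}w(X_t).$$
Lemma \ref{local} with $v=e_i^{\top}M^{-1}$ shows that row $i$ of $T$ is the distribution of $X_\tau$ for a stopping time with $\E Z(0,\tau)=1$. We need more: this expectation should not come from rare, very long paths. For an $M$-splitting, one can simply stop at the first transition that belongs to $N$ (compare \cite{sch,gp}). For a general regular splitting, we use a barrier construction in the spirit of Root \cite{root}.

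\begin{theorem}\label{tail}
Let $0<\eta<1$ and $L=2^{13}\eta^{-5}$. For the chain started at any state $i$, there is a stopping time $\tau$ such that $X_\tau$ has distribution $e_i^{\top}T$ and
$$\E Z(0,\tau)=1,\qquad\E\bigl(Z(0,\tau)-L\bigr)_+\leq\eta.$$
\end{theorem}
\begin{proof}
Put $s=(\eta/8)^4$, $W=\operatorname{diag}(w)$, $v=e_i^{\top}M^{-1}$ and $\theta=vN=e_i^{\top}T$. Then $vw=1$ and $vA=e_i^{\top}-\theta$.

{\it Construction.} Among the row vectors $u$ with $0\leq u\leq v$ and $u(A+sW)\leq e_i^{\top}$, choose one with the largest sum. Set
$$\alpha=e_i^{\top}-u(A+sW),\qquad\beta=suW,\qquad r=v-u,\qquad B=\{l:r_l=0\}.$$
The three vectors are non-negative, $\alpha e+\beta e=1$, and $\beta e\leq s$. If $r_l$ and $\alpha_l$ were both positive, we could increase $u_l$, because the off-diagonal entries of $A+sW$ are non-positive. So $\alpha$ vanishes outside $B$, and in particular $B\neq\emptyset$. Next, $rA=\alpha+\beta-\theta$ is non-positive on $B$. Hence $\theta'=\theta-\alpha\geq0$, and
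\begin{equation}\label{rA}
rA=\beta-\theta',\qquad\theta'e=\beta e\leq s,\qquad\theta'=\theta\ \text{ outside }B.
\end{equation}

First run the rule of Lemma \ref{local} for $u$. It stops at a time $\tau_1$, in a state with distribution $\alpha+\beta$. If it stops at $l$, call the path {\it interrupted} with probability $\beta_l/(\alpha_l+\beta_l)$, where $0/0=0$. Continue the interrupted paths by the rule for the initial measure $\beta$ and the vector $r$. (If $\beta=0$, then $r$ is a left null vector of $A$ with a zero entry, so $r=0$ and there is no second stage.) The resulting time $\tau$ has occupation vector $u+r=v$. Thus $X_\tau$ has distribution $\theta$ and $\E Z(0,\tau)=1$.

{\it The first stage.} At each visit to $l$, the probability of an interruption is $sw(l)$ times the probability of continuing. At most one interruption occurs. So, from any state, the expected weight of the rest of the first stage is at most $1/s$. Since $w\leq e$, it follows that
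$$\E Z(0,\tau_1)^2\leq2\,\E\sum_{t<\tau_1}w(X_t)Z(t,\tau_1)\leq2\Bigl(1+\frac1s\Bigr)uw\leq\frac4s.$$
As $(z-L)_+\leq z^2/(4L)$, we get $\E(Z(0,\tau_1)-L)_+\leq1/(sL)=\eta/2$.

{\it The second stage.} Its expected weight is $rw$. It remains to show that $rw\leq4s^{1/4}=\eta/2$. Let $\sigma_B$ be the hitting time of $B$, and put
$$h(l)=\E\Bigl[\prod_{t<\sigma_B}\bigl(1+\sqrt s\,w(X_t)\bigr)^{-1}\Bigm|X_0=l\Bigr].$$
Then $\one_B\leq h\leq e$. Also, $Ah\geq0$ on $B$, and $Ah=-\sqrt s\,Wh$ outside $B$. Hence $Ah\geq-\sqrt s\,w$. With $\varphi=N\one_B\leq w$, we obtain
$$y:=M^{-1}\varphi=T\one_B\leq Th=h-M^{-1}Ah\leq h+\sqrt s\,e.$$
Since $r$ vanishes on $B$, (\ref{rA}) gives $\sqrt s\,rWh=-rAh\leq\theta'h\leq s$. Together with $rw\leq1$, this yields $rWy\leq2\sqrt s$. Let $E=\{l:y(l)\leq s^{1/4}\}$. By Lemma \ref{max},
$$r\varphi\leq v(\varphi\one_E)+r(w\one_{E^c})\leq s^{1/4}+s^{-1/4}rWy\leq3s^{1/4}.$$
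Finally, $rN\leq\theta$, so $rN\one_{B^c}\leq s$ by (\ref{rA}). Therefore $rw=r\varphi+rN\one_{B^c}\leq4s^{1/4}$.
\end{proof}

\section{Damped Alternating Iterations}

In this section, $A=M_j-N_j$, $1\leq j\leq k$, are regular splittings, not necessarily distinct, and $0<\omega<1$. We use the notation (\ref{H}) and put $w_j=N_je$ and $\delta=(1-\omega)^k$. The weight defined by $w_j$ is denoted by $Z_j$.

\begin{theorem}\label{res}
There is a constant $C=C(k,\omega)$ such that, for every irreducible singular $M$-matrix $A$ with $Ae=0$ and any $k$ regular splittings of it,
$$\max_j\|(I-T_j)x\|\leq C\,\|(I-H)x\|\qquad\text{for all }x\in\R^n.$$
\end{theorem}

The idea is to run two copies of the scheme along one path of the chain. The copy that is behind can always catch up, with a controlled overshoot. Once they are close, damping gives both a fixed probability of using only one splitting for a long time, and then their distributions largely coincide.

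We first set up the proof. Fix $x$ and $\varepsilon>\|(I-H)x\|$, and put
$$\eta=\frac{\omega}{8k},\qquad L=2^{13}\eta^{-5},\qquad\lambda=\frac{\varepsilon}{\eta}.$$
Let $x_0=x$ and $x_j=S_jx_{j-1}$ for $1\leq j<k$. Read all indices modulo $k$, and call them {\it phases}. Then
\begin{equation}\label{cyc}
\|x_j-S_jx_{j-1}\|\leq\varepsilon\qquad\text{for every phase }j.
\end{equation}

A {\it $j$-step} follows the path of the chain from the current time until the stopping time of Theorem \ref{tail} for the $j$th splitting, using fresh coins. A {\it walker} has a current time $t$ and a phase $j$, and its {\it value} is $x_j(X_t)$. In one {\it move}, it makes a $j$-step with probability $\omega$ and stays at time $t$ otherwise. In both cases its phase becomes $j-1$. By (\ref{cyc}), the conditional expected change of value in a move is at most $\varepsilon$ in modulus.

Define
\begin{equation}\label{Om}
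\Omega=\sup\Bigl\{\xi\,\E\bigl[x_j(i)-x_J(X_\tau)\bigr]-\lambda\,\E Z_a(0,\tau)\Bigr\}.
\end{equation}
The supremum is over all starting states $i$, phases $j$ and $a$, signs $\xi=\pm1$, filtrations, stopping times $\tau$, and $\F_\tau$-measurable phases $J$. Clearly $0\leq\Omega<\infty$. If $\sigma\leq\sigma'$ are stopping times, conditioning on $\F_\sigma$ gives
\begin{equation}\label{cond}
\E\,\xi\bigl[x_J(X_\sigma)-x_{J'}(X_{\sigma'})\bigr]\leq\Omega+\lambda\,\E Z_a(\sigma,\sigma')
\end{equation}
whenever $\xi,a,J$ are $\F_\sigma$-measurable and $J'$ is $\F_{\sigma'}$-measurable.

The next lemma halves the coefficient of the weight in (\ref{cond}) without increasing the coefficient of $\Omega$. Its proof is an overshoot estimate of the kind used in renewal theory \cite{lor}.

\begin{lemma}\label{catch}
Let $\sigma,\sigma'$ be stopping times, not necessarily ordered, and let $J,J'$ be phases known at these respective times. Suppose that $[\sigma\wedge\sigma',\sigma\vee\sigma')$ is covered by $q$ intervals $[\alpha_i,\beta_i)$, where $\alpha_i\leq\beta_i$ are stopping times. Suppose also that $\sum_i\E Z_{a_i}(\alpha_i,\beta_i)\leq D$ for some $\F_{\alpha_i}$-measurable phases $a_i$. Then
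$$\bigl|\E[x_J(X_\sigma)-x_{J'}(X_{\sigma'})]\bigr|\leq\Omega+\lambda\bigl(D/2+(q+1)L\bigr).$$
\end{lemma}
\begin{proof}
Start a walker at the earlier of the two times, with the corresponding phase (choose $\sigma$ in case of a tie). Let it move as long as its time is less than $\sigma^*=\sigma\vee\sigma'$. Let $R$ be the expected number of moves.

Let $n_i$ be the number of moves of phase $a_i$ that begin in $[\alpha_i,\beta_i)$. Truncate the $Z_{a_i}$-weight of each of them at $L$. By Theorem \ref{tail}, each truncated weight has conditional mean at least $\omega(1-\eta)\geq\omega/2$. All these moves except possibly the last end before $\beta_i$, so the truncated weights add up to at most $Z_{a_i}(\alpha_i,\beta_i)+L$. Whether a move is counted in $n_i$ is known when it begins. Summing over the moves, we therefore get
$$\frac\omega2\,\E n_i\leq\E Z_{a_i}(\alpha_i,\beta_i)+L.$$
The moves that begin in $[\alpha_i,\beta_i)$ are consecutive, so there are at most $k(n_i+1)$ of them. Hence
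\begin{equation}\label{R}
R\leq\frac{2k}{\omega}(D+qL)+kq\leq\frac{D+2qL}{4\eta}.
\end{equation}
In particular, the walker halts at a stopping time $\sigma''\geq\sigma^*$ of finite mean.

Let $c$ be the phase of its last move, or any fixed phase if it makes no move. The last move begins before $\sigma^*$, so $c$ is known at time $\sigma^*$. The $Z_c$-weight of this move is at most $L$ plus the sum, over all steps made, of the excess of their own weights over $L$. By Theorem \ref{tail},
$$\E Z_c(\sigma^*,\sigma'')\leq L+\eta R.$$

In $x_J(X_\sigma)-x_{J'}(X_{\sigma'})$, replace the term belonging to the earlier time by the final value of the walker. The sign of this term is known when the walker starts, so the expectation changes by at most $\varepsilon R$. Now (\ref{cond}) applies to the times $\sigma^*\leq\sigma''$. The quantity in the lemma is thus at most
$$\varepsilon R+\Omega+\lambda(L+\eta R)=\Omega+\lambda(L+2\eta R),$$
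and (\ref{R}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{res}]
Choose $i,j,a,\xi,\tau,J$ in (\ref{Om}) such that
$$V=\xi\,\E[x_j(i)-x_J(X_\tau)]\quad\text{and}\quad D=\E Z_a(0,\tau)$$
satisfy $V-\lambda D\geq\Omega-\lambda$. Lemma \ref{catch} with $q=1$ gives $V\leq\Omega+\lambda(D/2+2L)$. Hence
\begin{equation}\label{D}
D\leq4L+2\leq5L\qquad\text{and}\qquad V\geq\Omega-\lambda.
\end{equation}

Put
$$m=\Bigl\lceil\frac{144L^2}{\omega(1-\omega)}\Bigr\rceil,\qquad p=(1-\omega)^{(k-1)m},\qquad y=x_{a-1}.$$
For a phase $b$, let $U_b=S_bS_{b-1}\cdots S_a$ be the cyclic product that ends at the $m$th occurrence of the index $a$. It has at most $km$ factors, so $\|x_b-U_by\|\leq km\varepsilon$ by (\ref{cyc}). Expanding the factors whose index is not $a$ gives
$$U_b=pS_a^m+(1-p)U_b',$$
where $U_b'$ is a convex combination of products of at most $km$ of the matrices $T_1,\dots,T_k$. The empty product is allowed, and for $k=1$ we take $U_b'=I$. Let $\nu$ be the distribution of $X_\tau$, and put $\zeta=(e_i^{\top}-\nu)S_a^m$. Then
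\begin{equation}\label{split}
V\leq p\,|\zeta y|+(1-p)\bigl|\E[(U_j'y)(i)-(U_J'y)(X_\tau)]\bigr|+2km\varepsilon.
\end{equation}

We first estimate the second term. At time $0$, choose one of the products in $U_j'$ according to its coefficient, and make the corresponding steps from left to right, ending at a time $\sigma$. At time $\tau$, do the same with $U_J'$, along the same path, ending at a time $\sigma'$. The expectation in (\ref{split}) equals $\E[y(X_\sigma)-y(X_{\sigma'})]$. The interval between $\sigma$ and $\sigma'$ is covered by $[0,\tau)$ and the intervals of at most $2km$ steps, each of conditional expected weight $1$. Adding empty intervals if necessary, we apply Lemma \ref{catch} with $q=2km+1$ and total weight $5L+2km$. This gives
\begin{equation}\label{second}
\bigl|\E[(U_j'y)(i)-(U_J'y)(X_\tau)]\bigr|\leq\Omega+8kmL\lambda.
\end{equation}

We next estimate $|\zeta y|$. Let $v$ be the occupation vector of $\tau$. Then $vA=e_i^{\top}-\nu$ and $vw_a=D$, so
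$$\|vM_a\|_1\leq\|vA\|_1+\|vN_a\|_1\leq2+D\leq6L.$$
Since $\zeta=vM_aS_a^m(I-T_a)$, Lemma \ref{smooth} and the choice of $m$ give $\|\zeta\|_1\leq\frac12$. Moreover, $\zeta=gA$ for $g=vM_aS_a^mM_a^{-1}$, and
$$|g|w_a\leq|vM_aS_a^m|\,M_a^{-1}w_a=\|vM_aS_a^m\|_1\leq6L.$$
Consider
$$\chi=\zeta_+-g_+A=\zeta_--g_-A.$$
At each state, one of $g_+$ and $g_-$ vanishes, and the corresponding expression for $\chi$ is non-negative there. Thus $\chi\geq0$. The vectors $\zeta_+$, $\zeta_-$ and $\chi$ have the same mass $z\leq\frac14$. If $z>0$, Lemma \ref{local} gives stopping times that lead from $\zeta_\pm$ to $\chi$ with occupation vectors $g_\pm$. By (\ref{cond}), $|(\zeta_\pm-\chi)y|\leq z\Omega+\lambda g_\pm w_a$. Adding the two inequalities gives
\begin{equation}\label{first}
|\zeta y|\leq\tfrac12\Omega+6L\lambda,
\end{equation}
which also holds if $z=0$.

Combining (\ref{D})--(\ref{first}) and using $\varepsilon\leq\lambda$, we obtain
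$$\Omega\leq(1-p/2)\,\Omega+11kmL\lambda.$$
So $\Omega\leq22kmL\lambda/p$. Finally, apply (\ref{cond}) to one $b$-step from an arbitrary state, with $J=J'=0$ and either sign. It follows that
$$\|(I-T_b)x\|\leq\Omega+\lambda\leq\frac{1+22kmL/p}{\eta}\,\varepsilon$$
for every $b$. Now let $\varepsilon$ decrease to $\|(I-H)x\|$.
\end{proof}

This constant is very large: for $\omega=\frac12$, the proof gives $\exp(O(k^{11}))$. For $M$-splittings, a direct maximum principle gives a much smaller one.

\begin{theorem}\label{msplit}
If all $k$ splittings are $M$-splittings, then Theorem \ref{res} holds with
$$C=\frac{3}{\omega(1-\omega)^{k-1}}.$$
In particular, $C\leq9k$ if $k\geq2$ and $\omega=1/k$.
\end{theorem}
\begin{proof}
For $k=1$, we have $I-H=\omega(I-T_1)$, so let $k\geq2$. In this proof, put $x_0=x$, $y_j=T_jx_{j-1}$ and $x_j=(1-\omega)x_{j-1}+\omega y_j$ for $1\leq j\leq k$, so that $x_k=Hx$. Reading the indices of $y$ modulo $k$, set
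$$\bar x_j=\frac{\omega}{1-\delta}\sum_{i=0}^{k-1}(1-\omega)^iy_{j-i}.$$
This is a convex combination of $y_1,\dots,y_k$ whose smallest coefficient is $c=\omega(1-\omega)^{k-1}/(1-\delta)\leq\frac12$. The vectors $\bar x_j$ satisfy the same recursion as the $x_j$, and $\bar x_k=\bar x_0$. Hence
\begin{equation}\label{bar}
x_j-\bar x_j=(1-\omega)^jf,\qquad\text{where }f=\frac{(I-H)x}{1-\delta}.
\end{equation}

Let $y^+$ and $y^-$ be the entrywise maximum and minimum of the $y_j$. Put $d=y^+-y^-$ and $\Delta=\|d\|$. Choose $a,b$ such that $y_a-y_b$ takes the value $\Delta$ somewhere. The equation $M_jy_j=N_jx_{j-1}$ can be written as
\begin{equation}\label{yj}
y_j=(P-N_j)y_j+N_jx_{j-1},
\end{equation}
and $0\leq N_j\leq P$ for an $M$-splitting. There is a state $i$ with $(y_a-y_b)(i)=\Delta$ and $w_a(i)+w_b(i)>0$. Otherwise, (\ref{yj}) shows that the set where $y_a-y_b=\Delta$ is closed for $P$. It would then contain every state, and $w_a=0$, contrary to $M_a^{-1}w_a=e$.

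Since $y^-+cd\leq\bar x_j\leq y^+-cd$, equations (\ref{bar}) and (\ref{yj}) give
$$y_a\leq Py^+-cN_ad+\|f\|w_a,\qquad y_b\geq Py^-+cN_bd-\|f\|w_b.$$
Subtract at the state $i$, and use $P-cN_a-cN_b\geq0$. We get
$$\Delta\leq\Delta+(\|f\|-c\Delta)\bigl(w_a(i)+w_b(i)\bigr).$$
Thus $\Delta\leq\|f\|/c$. By (\ref{bar}), for every $j$,
$$\|(I-T_j)x\|\leq\|x_0-y_j\|+\|x_{j-1}-x_0\|\leq2(\Delta+\|f\|)\leq\frac{3\|f\|}{c},$$
which is the assertion.
\end{proof}

We can now state the comparison theorem. The competing scheme may be undamped, and may use the splittings in any order.

\begin{theorem}\label{comp}
Let $H$ be the damped alternating iteration matrix (\ref{H}) of $k$ regular splittings of an irreducible singular $M$-matrix $A$ with $Ae=0$. Let $G=G_1\cdots G_\ell$, where each $G_i$ is a convex combination of $I$ and the iteration matrix of a regular splitting dominated by one of these $k$ splittings. Put $K=3\ell C$, with $C$ from Theorem \ref{res}, or from Theorem \ref{msplit} when it applies. Then:\\
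$(i)$ $\kappa(H)\leq K\kappa(G)$. If $1$ is a simple eigenvalue of $G$, then $\|(I-H)^{\#}\|\leq4K\|(I-G)^{\#}\|$.\\
$(ii)$ $\IT(H)\leq16K^2\delta^{-1}\IT(G)^2$.\\
$(iii)$ $1-\gamma(H)\geq\delta\,(1-\gamma(G))/(Kn^2)$.\\
$(iv)$ If $r\geq8K\IT(G)$, then the average of $r$ consecutive iterates of (\ref{scheme}) has at most half the error of the first of them.
\end{theorem}
\begin{proof}
The identity $I-G=\sum_iG_1\cdots G_{i-1}(I-G_i)$, Lemma \ref{dom} and Theorem \ref{res} give
$$\|(I-G)x\|\leq\sum_i\|(I-G_i)x\|\leq K\|(I-H)x\|.$$
Hence $\kappa(H)\leq K\kappa(G)$. Since $H\geq\delta I$, the other statements follow from Lemma \ref{measures}.
\end{proof}

Note that $\kappa(T_1)$ is finite, because $I-T_1$ and $A$ have the same null space. So $\kappa(H)$ is finite, and the damped scheme always converges to a solution of (\ref{sys}). For three steps, we obtain the following counterpart of the comparison theorem of \cite{nandi}.

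\begin{cor}
Let $H=S_3S_2S_1$ be formed from three regular splittings of $A$, with $\omega=\frac12$. There is an absolute constant $c$ such that $\IT(H)\leq c\IT(G)^2$ for every one-step, two-step or three-step scheme $G$, damped or undamped, formed from these splittings. For $M$-splittings, moreover,
$$\kappa(H)\leq24\min\{\kappa(T_1),\kappa(T_2),\kappa(T_3)\}.$$
\end{cor}

For $k=1$, one can take $C=1/\omega$. Since the Jacobi splitting is dominated by every Gauss--Seidel splitting, we get a theorem of Stein--Rosenberg type.

\begin{cor}\label{sr}
Let $T_{GS}$ be the Gauss--Seidel matrix of $A$ in any ordering, and let $G$ be the Jacobi matrix, damped or undamped. Then
$$\IT\bigl(\tfrac12(I+T_{GS})\bigr)\leq1152\,\IT(G)^2.$$
\end{cor}

\section{Examples}

The first example shows that the exponent two in Theorem \ref{comp} $(ii)$ and Corollary \ref{sr} is optimal. This remains so when the faster splitting is itself one of the constituents.

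\begin{example}
Let $m$ be even, and let $A=I-P$ on the states $1,\dots,2m$. The chain $P$ moves from $i$ to $i+1$ if $i<m$, and from $m$ to a uniformly chosen state in $\{m+1,\dots,2m\}$. It moves from $i$ to $i-1$ if $i>m+1$, and from $m+1$ to $1$. The Jacobi matrix is $P$. The forward Gauss--Seidel matrix agrees with $P$ in the first $m$ rows, and sends every other state to $2$.

The chain $P$ reaches $1$ within $2m$ steps, and its return time is uniform on $\{m+1,\dots,2m\}$. Suppose that two copies visit $1$ at times differing by $d$. Their next returns can be coupled so that the difference decreases by $\min\{d,m/2\}$ with probability at least $\frac12$. So two copies meet by time $10m$ with probability at least $\frac1{16}$. Since $(15/16)^{11}<\frac12$, we get $\IT(P)\leq110m$.

Now fix $k$ and $\omega$. Let each of the $k$ splittings be the Jacobi or the Gauss--Seidel splitting, with at least one of the latter. Define a position modulo $m$ by $\phi(i)=i$ for $i\leq m$, and $\phi(i)=1$ for $i>m$. Every Gauss--Seidel transition increases $\phi$ by one. So does every Jacobi transition, except that those from states $i>m$ leave it unchanged.

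In $r$ iterations of $H$, the number of transitions is binomial with parameters $kr$ and $\omega$. The chain makes at most $1+kr/m$ separate visits to the set $\{i>m\}$, and each lasts for at most $k/\omega$ factors on average. Take $r=\lfloor cm^2\rfloor$, where $c=c(k,\omega)>0$ is small and $m$ is large. By the inequalities of Chebyshev and Markov, the total advance of $\phi$ differs from $kr\omega$ by less than $m/4$ with probability at least $0.9$. Comparing the starting states $1$ and $1+m/2$ gives $\osc{H^r}\geq0.8$. Therefore
$$\IT(H)\geq cm^2\geq c\,110^{-2}\IT(P)^2.$$
\end{example}

In the remaining examples, $A=I-\Pi$, where $\Pi$ is the cyclic permutation matrix with $\Pi_{i,i+1}=1$ (indices modulo $n$). The next one shows that the factor $n^2$ in Theorem \ref{comp} $(iii)$ is optimal.

\begin{example}
Let $n\geq4$, and let all $k$ splittings be the Jacobi splitting. Then
$$\gamma(H)=|1-\omega+\omega\exp(2\pi\mathrm i/n)|^k\geq1-k\pi^2/n^2.$$
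For $\beta>0$, the splitting with $N=\Pi+\beta e_1e_1^{\top}$ is dominated by the Jacobi splitting. Its iteration matrix $G$ has characteristic polynomial $z^{n-1}(z-q)-(1-q)$, where $q=\beta/(1+\beta)$. Hence $\gamma(G)\to0$ as $\beta\to\infty$.
\end{example}

For fixed $\omega$, the exponential dependence on $k$ in Theorem \ref{msplit} is unavoidable. A long alternating scheme can be exponentially slower than each of its damped constituents.

\begin{example}
Let $n=4m$, and divide the cycle into consecutive arcs $V_1,\dots,V_4$ of $m$ states. Let $N_1$ consist of the entries of $\Pi$ that lead into $V_1\cup V_3$, and let $N_2=\Pi-N_1$. These define $M$-splittings. The matrix $T_1$ moves to the next state in $V_1\cup V_3$, and $T_2$ moves to the next state in $V_2\cup V_4$. Each reaches a fixed state from everywhere in at most $2m$ steps, so $\kappa(T_j)\leq2m$. By Lemma \ref{measures} $(d)$, $\IT(S_j)=O(m^2)$.

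Take $H=(S_1^mS_2^m)^2$, so that $k=4m$. Starting from $V_2$ or $V_4$, each of the four blocks leads into the next arc, unless it makes no transition at all. Thus $H$ maps each of $V_2$ and $V_4$ into itself with probability at least $1-4(1-\omega)^m$. For large $m$, put $r=\lfloor(1-\omega)^{-m}/16\rfloor$. The average of $I,H,\dots,H^{r-1}$ preserves each of these arcs with probability at least $\frac34$, so its seminorm is at least $\frac12$. By Lemma \ref{measures} $(a)$ and $(c)$,
$$2\IT(H)\geq\kappa(H)\geq\frac14\Bigl\lfloor\frac{(1-\omega)^{-k/4}}{16}\Bigr\rfloor.$$
\end{example}

The last two examples show that damping cannot be omitted, and that Theorem \ref{res} fails for {\it weak regular} splittings, for which only $M^{-1}\geq0$ and $T\geq0$ are required.

\begin{example}
Take the four states $0,1,2,3$. Let $N_1$ have ones in the positions $(0,1)$, $(2,3)$, $(1,1)$, and let $N_2$ have ones in the positions $(1,2)$, $(3,0)$, $(0,0)$, with zeros elsewhere. These define $M$-splittings, with
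$$T_1=\begin{bmatrix}0&1&0&0\\0&\frac12&0&\frac12\\0&0&0&1\\0&1&0&0\end{bmatrix},\qquad
T_2=\begin{bmatrix}\frac12&0&\frac12&0\\0&0&1&0\\1&0&0&0\\1&0&0&0\end{bmatrix}.$$
Here $\gamma(T_1)=\gamma(T_2)=\frac12$. But $T_2T_1$ interchanges the states $1$ and $3$, so its powers do not converge.
\end{example}

\begin{example}
Let $n$ be even, $M_1=I$ and $M_2^{-1}=ee^{\top}-\Pi^{-1}$. The latter matrix is non-negative and nonsingular. Then $T_1=\Pi$ and $T_2=\Pi^{-1}$, so both splittings are weak regular and $\kappa(T_j)\leq n$. However,
$$I-H=\omega(1-\omega)(2I-\Pi-\Pi^{-1}).$$
The vector $x(i)=\cos(2\pi i/n)$ shows that $\kappa(H)\geq n^2/\pi^2$.
\end{example}

\section{Conclusion}

For an irreducible singular $M$-matrix, a damped alternating scheme with a fixed number of regular splittings and a fixed damping factor is at most quadratically slower than the best of these splittings. After averaging, it is slower by at most a constant factor. The quadratic loss already occurs for the Jacobi and Gauss--Seidel splittings. For $M$-splittings and $k\geq2$, the damping factor $1/k$ reduces the constant in (\ref{main}) from exponential to linear in $k$.

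Two questions remain open. We do not know whether, for fixed $\omega$, the constant for general regular splittings can be reduced to $\exp(O(k))$, as for $M$-splittings. We also do not know whether the square can be removed without averaging when the Markov chain is reversible.

\end{document}
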